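# Neural graphical modelling in continuous time: a short proof of local consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Which variables drive which others is a basic question about any dynamical system. Bellot, Branson and van der Schaar proposed to answer it by fitting a neural differential equation with an adaptive group lasso penalty, and their main theorem asserts that this recovers the dependency graph. We give a short proof of this consistency. Its probabilistic part uses only the Gaussian moment generating function and Markov's inequality, and one deterministic lemma handles both stages of the estimator. We keep the original networks, correlated noise and admissible rate for the adaptive penalty. The printed condition on the first-stage penalty cannot be kept, since two counterexamples show that the theorem is false with it. We prove the theorem under the conditions that the original argument uses in its place, and also cover redundant networks that this argument misses.

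## 1 Introduction

This note concerns the recovery of a directed graph from noisy, irregularly timed measurements of a dynamical system. Bellot, Branson and van der Schaar (2022), cited below as BBS, model such measurements as correlated Gaussian perturbations of the solution of

$$
\dot x(t)=f_{\theta_0}(x(t)),\qquad x(0)=x_0,\qquad t\in[0,T], \tag{1}
$$

where each component of $f_{\theta_0}$ is an analytic neural network. They first fit a group lasso of strength $\lambda_{\rm GL}$. They then refit with an adaptive group lasso of strength $\lambda_{\rm AGL}$ and exponent $\gamma$. Their main result, Lemma 4, states that the second fit has the correct graph with probability tending to one when

$$
\lambda_{\rm AGL}=\Omega\big(s^{\gamma/\nu-\epsilon}\big),\qquad \lambda_{\rm AGL}=\Omega\big(\lambda_{\rm GL}^{\gamma+\epsilon}\big). \tag{2}
$$

Here $1/s$ is an effective sample size and $\nu$ is the Łojasiewicz exponent of the risk.

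Most of their proof goes into a uniform, two-sided comparison of the empirical and population risks. This takes a diagonalization, cited tail bounds for weighted non-central $\chi^2$ variables, a covering of the parameter space and a union bound. Separate convergence arguments for the two fits follow. Three observations make this unnecessary.

- A minimizer depends only on differences of the empirical risk. The squared noise cancels from these differences, so they are Gaussian.
- Only a lower bound on the differences is needed, and half of their mean can be given up to absorb the noise. A single integral over the parameter space makes this bound uniform.
- Both fits minimize a weighted group lasso objective, so one inequality describes both.

**Contributions.** We prove local consistency along these lines (Theorem 4), together with a finite-sample version. The whole proof is Appendix A. The first condition in (2) is unchanged, with the same $s$ and $\nu$. We do not prove the statement with the second condition as printed, because that statement is false. Theorem 4 replaces it by two conditions, and Section 4 shows that neither can be dropped.

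## 2 Related work

The adaptive lasso is due to Zou (2006). Dinh and Ho proved its selection consistency for shallow networks (2020a) and then for analytic deep networks (2020b), with independent data. The second paper is the closest to this note and contains the simplest earlier proof we know. BBS follow its method, as do Ho and Dinh (2021) for selecting hidden units. We take from it the use of the Łojasiewicz inequality, the substance of Lemma 1, the comparison with a nearest risk minimizer whose irrelevant weights are zeroed, and the Lipschitz argument for exact zeros. Lemma 3 merges these last two steps. All of these papers rely on a two-sided generalization bound, which we do without.

The ideas behind our replacement for that bound come from other settings. Offsetting the noise by part of the quadratic term appears in Liang, Rakhlin and Sridharan (2015). Golubev and Spokoiny (2009) work with exponential moments of a risk difference, and Zhang (2006) integrates such moments against a prior. Bounding an integral from below by shrinking a convex set towards a point is the device of Blum and Kalai (1999).

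For differential equations, Aliee, Theis and Kilbertus (2021) point out that observed trajectories need not determine the system, which is the reason for Assumption 2 below. Boussard, Debouchage and Saulus (2026) prove graph recovery for stochastic delay equations. They study a different estimator, with an $L_0$ penalty, and also use coverings and a uniform deviation bound.

## 3 Graphical Modelling in Continuous Time

**Definition 1** (Network model). *Each component $f_{\theta,j}:\mathbb R^d\to\mathbb R$, $j=1,\dots,d$, is a feed-forward network with its own weights and an activation that is real-analytic on $\mathbb R$. The vector $\theta$ of all weights ranges over a product $\Theta$ of compact intervals, of dimension $m$ and diameter $B$, which contains the true value $\theta_0$. For each $\theta\in\Theta$, the solution $x_\theta$ of $\dot x=f_\theta(x)$ from the given state $x_0$ exists on $[0,T]$.*

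**Assumption 1** (Observation process). *Given the times $t_1,\dots,t_n\in[0,T]$, we observe $y_i=x_{\theta_0}(t_i)+\xi_i\in\mathbb R^d$. The noise $\xi$ is centred and jointly Gaussian. Each of its $d$ coordinates has covariance $\Sigma_n\in\mathbb R^{n\times n}$, with unit diagonal and eigenvalues $\alpha_1\ge\dots\ge\alpha_n\ge0$.*

We condition on the times, and call the horizon, the times and $\Sigma_n$ the *design*. Put

$$
s=\|\alpha\|_2/n,\qquad\text{so that}\qquad \alpha_1/n\le s\le1. \tag{3}
$$

Limits are taken along the designs under consideration, for example as $n,T\to\infty$.

### 3.1 Graphical presentation

The graph of $\theta$ is $G(\theta)=\{(k,j):\partial_kf_{\theta,j}\not\equiv0\}$, and the target is $G=G(\theta_0)$. By analyticity, this is the graph that BBS define through $\|\partial_kf_j\|_{L_2}\ne0$.

For $g=(k,j)$, the *group* $\theta_g$ is the vector of first-layer weights that multiply $x_k$ in $f_{\theta,j}$. Thus $\theta_g=0$ implies $g\notin G(\theta)$. Groups with $g\notin G$ are called *null*, and $\Theta$ is understood to allow them the value zero. Write

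$$
\Theta^\star=\{\theta\in\Theta:f_\theta=f_{\theta_0}\},\qquad D(\theta)=\operatorname{dist}(\theta,\Theta^\star).
$$

**Lemma 1** (Parameters near the truth). *(i) Setting all null groups to zero maps $\Theta^\star$ into itself. (ii) There is $b>0$ such that $D(\theta)\le b$ implies $G\subseteq G(\theta)$ and $\|\theta_g\|\ge b$ for all $g\in G$.*

*Proof.* The results of this section are proved in Appendix A.

**Definition 2** (Local consistency). *An estimator $\tilde\theta$ is locally consistent if $\mathbb P(G(\tilde\theta)=G)\to1$.*

### 3.2 Finite-sample identifiability

Let $\langle u,v\rangle_n=\frac1n\sum_i u_i\cdot v_i$ and $\Delta_\theta=(x_\theta(t_i)-x_{\theta_0}(t_i))_{i\le n}$. The empirical risk is $\mathcal R_n(\theta)=\frac1n\sum_i\|y_i-x_\theta(t_i)\|^2$, and $\mathcal R=\mathbb E\,\mathcal R_n$. Expanding the square gives

$$
\mathcal R_n(\theta)-\mathcal R_n(\theta_0)=\|\Delta_\theta\|_n^2-2\langle\xi,\Delta_\theta\rangle_n . \tag{4}
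$$

As in the proofs of BBS, the two estimators are any global minimizers

$$
\hat\theta\in\arg\min_{\Theta}\Big\{\mathcal R_n(\theta)+\lambda_{\rm GL}\sum_g\|\theta_g\|\Big\},\qquad
\tilde\theta\in\arg\min_{\Theta}\Big\{\mathcal R_n(\theta)+\lambda_{\rm AGL}\sum_g\frac{\|\theta_g\|}{\|\hat\theta_g\|^\gamma}\Big\},
$$

with $\lambda_{\rm GL},\lambda_{\rm AGL},\gamma>0$ and the conventions $1/0=\infty$ and $\infty\cdot0=0$.

BBS use the next two assumptions without numbering them. The first is how their Section 3.2 describes the risk minimizers.

**Assumption 2** (Identifiable vector field). *The set of minimizers of $\mathcal R$ is $\Theta^\star$.*

The exponent $\nu$ in (2) is defined by the classical Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4): if $F$ is analytic near a compact box and has a non-empty zero set $Z$ in that box, then $|F|\ge c\operatorname{dist}(\cdot,Z)^\nu$ on the box for some $c,\nu>0$. Solutions of analytic differential equations are analytic in their parameters, so

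$$
\mathcal R(\theta)-\mathcal R(\theta_0)=\|\Delta_\theta\|_n^2\ge c\,D(\theta)^\nu\qquad(\theta\in\Theta). \tag{5}
$$

Let $L$ be a Lipschitz constant of $\theta\mapsto x_\theta(t)$ for all $t\le T$. Since $\|\Delta_\theta\|_n\le LD(\theta)$, there is no loss in taking $\nu\ge2$. Also $\mathcal R_n=\|\xi-\Delta_\theta\|_n^2$ has Lipschitz constant $2L(\|\xi\|_n+LB)$, and $\mathbb E\|\xi\|_n^2=d$. By Markov's inequality, for each $\delta\in(0,1)$ there is $M_\delta$ such that

$$
\mathcal R_n\text{ is }M_\delta\text{-Lipschitz on }\Theta\text{ with probability at least }1-\delta. \tag{6}
$$

**Assumption 3** (Uniform constants). *The constants $c,\nu,M_\delta$ are common to all the designs considered.*

BBS treat these constants as fixed throughout their Appendix B. We need this only to pass to the limit in Theorem 4. The lemmas below hold for each design under Assumptions 1 and 2.

**Lemma 2** (One-sided risk bound). *With probability at least $1-2\delta$, the function $\mathcal R_n$ is $M_\delta$-Lipschitz and*

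$$
\mathcal R_n(\theta)-\mathcal R_n(\theta_0)\ge\tfrac c2D(\theta)^\nu-r\qquad\text{for all }\theta\in\Theta, \tag{7}
$$

*where $r=s\big[M_\delta B+\tfrac12c\nu B^\nu+4d\log(1/\delta)+4dm\log(1/s)\big]$.*

**Remark on interpretation.** Lemma 2 of BBS claims $|\mathcal R_n-\mathcal R|=O_P(s\sqrt{\log(1/s)})$, which fails for general $\Sigma_n$. Take $d=1$ and all off-diagonal correlations equal to $n^{-1/2}$. Then $s\asymp n^{-1/2}$, but the last term of (4) has standard deviation of order $n^{-1/4}$ whenever $\Delta_\theta$ is bounded with average bounded away from zero. Giving up the factor $\frac12$ in (7) is what makes an error close to $s$ attainable.

The rest of the argument is deterministic. Put

$$
\psi(\ell)=(4r/c)^{1/\nu}+(4\ell/c)^{1/(\nu-1)} .
$$

**Lemma 3** (Weighted group lasso). *Work on the event of Lemma 2. Let $\ell_g\in[0,\infty]$ satisfy $\sum_{g\in G}\ell_g\le\ell<\infty$, and let $\theta$ minimize $\mathcal R_n(\theta)+\sum_g\ell_g\|\theta_g\|$ over $\Theta$. Then $D(\theta)\le\psi(\ell)$. Every null group satisfies $\ell_g\|\theta_g\|\le r+\ell\psi(\ell)$, and vanishes if $\ell_g>M_\delta$.*

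Applying this lemma to each of the two fits gives the main result.

**Theorem 4** (Local consistency of the adaptive group lasso). *Let Assumptions 1–3 hold, let $\gamma,\epsilon>0$, and let $s,\lambda_{\rm GL},\lambda_{\rm AGL}\to0$. Suppose that*

- *(a) $\lambda_{\rm AGL}=\Omega(s^{\gamma/\nu-\epsilon})$;*
- *(b) $\lambda_{\rm GL}^{\gamma/(\nu-1)}=o(\lambda_{\rm AGL})$;*
- *(c) either the null groups vanish everywhere on $\Theta^\star$, or $\lambda_{\rm GL}=\Omega(s^{1-1/\nu})$.*

*Then $\tilde\theta$ is locally consistent.*

**Remark on the conditions.** Condition (a) is the first condition in (2), and the three limits are those on which the convergence lemmas of BBS rely. Conditions (b) and (c) are used tacitly in their proof of Lemma 4.

- Its first display bounds a null group of $\hat\theta$ by their bound on $D(\hat\theta)$. This presumes the first alternative in (c). Our second alternative admits redundant hidden units, whose input weights are arbitrary on $\Theta^\star$.
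- Its final contradiction needs $\lambda_{\rm AGL}/\|\hat\theta_g\|^\gamma\to\infty$. Their bound on $\|\hat\theta_g\|$ is at least of order $\lambda_{\rm GL}^{1/(\nu-1)}$, so this step requires (b).

No value of $\lambda_{\rm AGL}$ is lost. With $\lambda_{\rm GL}\asymp s^{1-1/\nu}$, condition (a) implies (b), (c) and all of (2), for every network. If $\nu$ is unknown, the choice $\lambda_{\rm GL}=\sqrt s$ and $\lambda_{\rm AGL}=1/\log(1/s)$ always works.

There is also a guarantee for a single design, in which $b$ acts as the minimum signal strength.

**Lemma 5** (Finite-sample local consistency). *Let $u=\psi(d^2\lambda_{\rm GL})$ if the null groups vanish on $\Theta^\star$, and $u=r/\lambda_{\rm GL}+d^2\psi(d^2\lambda_{\rm GL})$ otherwise. If*

$$
\psi(d^2\lambda_{\rm GL})\le b,\qquad\psi(d^2b^{-\gamma}\lambda_{\rm AGL})\le b,\qquad\lambda_{\rm AGL}>M_\delta u^\gamma, \tag{8}
$$

*then $G(\tilde\theta)=G$ with probability at least $1-2\delta$.*

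## 4 Counterexamples

This section shows that (2) does not imply local consistency. It plays no part in the proof of Theorem 4.

Fix any $T>0$ and any $\epsilon>0$. Draw the times independently and uniformly from $[0,T]$. Let $\Sigma_n$ be any correlation matrices with spectrum in $[\frac12,2]$, so that $s\asymp n^{-1/2}$. In both models, Assumptions 1–3 hold for all large $n$, for almost every sequence of times. Since $T$ is arbitrary, requiring a long horizon does not prevent the failure. The proofs are in Appendix C.

### 4.1 A redundant unit

Let $d=1$, $x_0=0$ and $f_\theta(x)=w\,(1+\tanh(vx))$, with $\theta=(v,w)\in[-1,1]^2$ and $\theta_0=0$. The true graph is empty.

**Proposition 6.** *Inequality (5) holds for every $\nu\ge2$. Take $\gamma\ge\nu(4+\epsilon)$ and $\lambda_{\rm GL}=\lambda_{\rm AGL}=n^{-2}$. Then (2), (a) and (b) hold, but $\mathbb P(G(\tilde\theta)=G)\to0$.*

### 4.2 A flat direction

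Let $d=4$, $x_0=(1,1,1,0)$ and

$$
\dot x_1=0,\qquad\dot x_2=x_1^2,\qquad\dot x_3=-x_3^2,\qquad\dot x_4=(ax_1)^2+(x_3+vx_2)^2 .
$$

This is a network with activation $z\mapsto z^2$. The weights $(a,v)\in[0,1]\times[-1,1]$ are free, with true value $(\frac12,0)$. The other weights are held fixed, that is, they range over one-point intervals.

**Proposition 7.** *Inequality (5) holds for every $\nu\ge4$. Take $p\in(\frac13,1]$, $N>1/(p-\frac13)$ and $\gamma\ge\nu(2N+\epsilon)$. Let $\lambda_{\rm GL}=n^{-N/\gamma}$ and $\lambda_{\rm AGL}=\lambda_{\rm GL}^{p\gamma}$. Then (2), (a) and both alternatives in (c) hold, but $\limsup\mathbb P(G(\tilde\theta)=G)<1$.*

In particular, at $\nu=4$ the factor $1/(\nu-1)$ in (b) cannot be replaced by a larger constant.

## 5 Discussion

Local consistency follows from one lower bound on the empirical risk, applied twice. We close with three remarks on its scope.

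- **Effective sample size.** Appendix A uses only the inequalities in (3). All results of Section 3 therefore also hold with $s=\alpha_1/n$. For independent noise this is $1/n$ rather than $n^{-1/2}$. Appendix B.1 recovers the convergence rate in Lemma 3 of BBS, including its logarithmic factor.
- **Long horizons.** Assumption 3 is restrictive when $T\to\infty$, because trajectories usually become more sensitive to $\theta$ over time. Lemma 5 remains valid with constants that depend on $T$. For a fixed horizon and independent random times, Appendix B.2 removes Assumption 3.
- **Diffusions.** BBS motivate Assumption 1 by a stochastic differential equation. A nonlinear diffusion is generally not Gaussian about the solution of (1). Our analysis, like theirs, concerns data that satisfy Assumption 1.

# Appendix

- Section A is the complete proof of the main theorem.
- Section B gives two optional variants of Lemma 2.
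- Section C verifies the counterexamples.

## A Proofs

### A.1 Proof of Lemma 1

(i) Zeroing the group $(k,j)$ has the same effect as evaluating $f_{\theta,j}$ at $x_k=0$. This changes nothing if $f_{\theta,j}$ does not depend on $x_k$.

(ii) The set $\{\theta:G\subseteq G(\theta)\}$ is open in $\Theta$ and contains the compact set $\Theta^\star$. It therefore contains $\{D\le b_0\}$ for some $b_0>0$. On this compact set the norms $\|\theta_g\|$, $g\in G$, are continuous and positive, so they are at least some $b\in(0,b_0]$. ∎

### A.2 Proof of Lemma 2

Let $H(\theta)=\frac c2D(\theta)^\nu-\mathcal R_n(\theta)+\mathcal R_n(\theta_0)$. We must show that $H\le r$ on $\Theta$. By (4) and (5),

$$
H(\theta)\le2\langle\xi,\Delta_\theta\rangle_n-\tfrac12\|\Delta_\theta\|_n^2 .
$$

The centred Gaussian $\langle\xi,\Delta_\theta\rangle_n$ is a sum of $d$ terms, one per coordinate, whose variances add up to at most $(\alpha_1/n)\|\Delta_\theta\|_n^2$. Its variance is therefore at most $ds\|\Delta_\theta\|_n^2$. With $\beta=1/(4ds)$,

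$$
\mathbb E\,e^{\beta H(\theta)}\le\exp\big\{(2\beta^2ds-\beta/2)\|\Delta_\theta\|_n^2\big\}=1. \tag{9}
$$

Let $\pi$ be the uniform distribution on $\Theta$. By Tonelli's theorem, Markov's inequality and (6), with probability at least $1-2\delta$ we have $\int e^{\beta H}d\pi\le1/\delta$ and $\mathcal R_n$ is $M_\delta$-Lipschitz. On this event $H$ has Lipschitz constant $K=M_\delta+\frac12c\nu B^{\nu-1}$.

For any $\theta\in\Theta$, the box $(1-s)\theta+s\Theta$ lies in $\Theta$, has $\pi$-measure $s^m$, and is within distance $sB$ of $\theta$. Hence

$$
s^m e^{\beta(H(\theta)-KsB)}\le\int e^{\beta H}d\pi\le1/\delta .
$$

Taking logarithms gives $H(\theta)\le r$. ∎

### A.3 Proof of Lemma 3

Write $D=D(\theta)$. Take a point of $\Theta^\star$ nearest to $\theta$, and zero its null groups to obtain $\theta'$. Lemma 1(i) gives $\mathcal R_n(\theta')=\mathcal R_n(\theta_0)$, and $\|\theta'_g\|\le\|\theta_g\|+D$ for $g\in G$. The objective at $\theta$ is at most its value at $\theta'$, so (7) gives

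$$
\tfrac c2D^\nu+\sum_{g\notin G}\ell_g\|\theta_g\|\le r+\ell D .
$$

Thus $\frac c2D^\nu\le2r$ or $\frac c2D^\nu\le2\ell D$, and either way $D\le\psi(\ell)$. The same display now bounds each null term by $r+\ell\psi(\ell)$.

Finally, zeroing a null group of $\theta$ raises $\mathcal R_n$ by at most $M_\delta\|\theta_g\|$ and lowers the penalty by $\ell_g\|\theta_g\|$. If $\ell_g>M_\delta$, minimality forces $\theta_g=0$. ∎

### A.4 Proof of Lemma 5 and Theorem 4

Assume (8) and work on the event of Lemma 2.

*First fit.* Apply Lemma 3 with $\ell_g=\lambda_{\rm GL}$ and $\ell=d^2\lambda_{\rm GL}$. Then $D(\hat\theta)\le b$, so $\|\hat\theta_g\|\ge b$ for $g\in G$ by Lemma 1(ii). Every null group satisfies $\|\hat\theta_g\|\le u$. This follows from $\|\hat\theta_g\|\le D(\hat\theta)$ if the null groups vanish on $\Theta^\star$, and from the null-group bound of Lemma 3 otherwise.

*Second fit.* Apply Lemma 3 with $\ell_g=\lambda_{\rm AGL}/\|\hat\theta_g\|^\gamma$ and $\ell=d^2b^{-\gamma}\lambda_{\rm AGL}$. Then

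$$
D(\tilde\theta)\le\psi(d^2b^{-\gamma}\lambda_{\rm AGL})\le b, \tag{10}
$$

so $G\subseteq G(\tilde\theta)$ by Lemma 1(ii). Every null group has $\ell_g\ge\lambda_{\rm AGL}/u^\gamma>M_\delta$ and therefore vanishes. Hence $G(\tilde\theta)=G$, which proves Lemma 5.

*The limit.* Under the hypotheses of Theorem 4, fix $\delta$. Then $r=O(s\log(1/s))\to0$, so the first two inequalities in (8) eventually hold. Either alternative in (c) gives

$$
u=O\big(s^{1/\nu}\log(1/s)+\lambda_{\rm GL}^{1/(\nu-1)}\big).
$$

By (a) and (b), $u^\gamma=o(\lambda_{\rm AGL})$, so the third inequality eventually holds too. Since $\delta$ was arbitrary, Theorem 4 follows. ∎

## B Two variants of Lemma 2

### B.1 The convergence rate of BBS

Let Assumptions 1–3 hold and let $s=\|\alpha\|_2/n\to0$. We show that (7) holds with $r=O(s\sqrt{\log(1/s)})$, with probability at least $1-3\delta$.

Put $J=\lceil\log(1/s)\rceil$, which is at most $n$ because $s\ge n^{-1/2}$. Let $\xi'$ be the projection of each coordinate of $\xi$ on the top $J$ eigenvectors of $\Sigma_n$. By Cauchy–Schwarz, $\mathbb E\|\xi'\|_n^2\le ds\sqrt J$. Each coordinate of $\xi-\xi'$ has a covariance of norm at most $\alpha_J\le ns/\sqrt J$. Moreover,

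$$
H'(\theta):=H(\theta)-4\|\xi'\|_n^2\le2\langle\xi-\xi',\Delta_\theta\rangle_n-\tfrac14\|\Delta_\theta\|_n^2 .
$$

So (9) holds for $H'$ with $\beta=\sqrt J/(8ds)$, and the rest of A.2 gives $\sup H'=O(s\sqrt J)$. Markov's inequality for $\|\xi'\|_n^2$ proves the claim.

The derivation of (10) did not use the third inequality in (8). Hence, whenever $\lambda_{\rm GL},\lambda_{\rm AGL}\to0$,

$$
D(\tilde\theta)=O_P\Big(\big(s\sqrt{\log(1/s)}\big)^{1/\nu}+\lambda_{\rm AGL}^{1/(\nu-1)}\Big).
$$

This implies Lemma 3 of BBS. ∎

### B.2 Random times on a fixed horizon

Fix $T$, and let the times be independent with a common law $P$ on $[0,T]$. Let $s\in[1/n,1]$ be deterministic and such that the event $A=\{\alpha_1/n\le s\}$ has probability tending to one. In place of Assumptions 2 and 3, assume only that

$$
F(\theta)=\int\|x_\theta-x_{\theta_0}\|^2dP
$$

has zero set $\Theta^\star$. We show that Theorem 4 still holds, with $\nu\ge2$ a Łojasiewicz exponent of $F$.

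The function $F$ is analytic and does not depend on $n$, so $F\ge c_0D^\nu$ with fixed constants. The constant in (6) does not depend on $n$ either. Put $V=L^2B^2$, $c=c_0/(1+V)$ and $\beta=1/(4ds)\le n$.

On $A$, and given the times, the Gaussian computation in (9) bounds the expectation of $e^{-\beta(\mathcal R_n(\theta)-\mathcal R_n(\theta_0))}$ by $\prod_ie^{-z_i}$, where

$$
z_i=\frac{\beta}{2n}\|x_\theta(t_i)-x_{\theta_0}(t_i)\|^2\in[0,V].
$$

On $[0,V]$ we have $e^{-z}\le1/(1+z)\le1-z/(1+V)$. By independence, the product has expectation at most $e^{-\beta F(\theta)/(2+2V)}\le e^{-\beta cD(\theta)^\nu/2}$. Thus $\mathbb E[\mathbf 1_Ae^{\beta H(\theta)}]\le1$.

The rest of Appendix A applies unchanged, with failure probability $2\delta+\mathbb P(A^c)$. ∎

## C Details of the counterexamples

We fix a sequence of times along which the empirical moments converge to those of the uniform law, as they do almost surely. The Gram matrix in $\langle\cdot,\cdot\rangle_n$ of any fixed, linearly independent polynomials then has a positive definite limit. The claims about (2), (a), (b) and the size of $\lambda_{\rm GL}$ in (c) follow by substituting $s\asymp n^{-1/2}$.

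### C.1 Proof of Proposition 6

Here $\Theta^\star=\{w=0\}$ and $|x_\theta(t)|\le2|w|T$. Since $1+\tanh$ has a positive lower bound $\kappa$ on $[-2T,2T]$, we have $|x_\theta(t)|\ge\kappa|w|t$. This gives (5) for $\nu\ge2$.

Call $\theta$ a *near-minimizer* if $\mathcal R_n(\theta)\le\min\mathcal R_n+2^\gamma n^{-2}$. We claim that, with probability tending to one, every near-minimizer has $w\ne0$ and $|v|\ge\frac12$.

Lemma 2, with $2/n$ in place of $s$ and with exponent $2$, confines the near-minimizers to $|w|\le n^{-2/5}$ with probability tending to one. Iterating the integral equation gives

$$
x_\theta(t)=wt+\tfrac12vw^2t^2+\tfrac16v^2w^3t^3+O(w^4).
$$

Write $t^2/2=k_nt+q(t)$ with $\langle q,t\rangle_n=0$. The numbers $k_n$ are bounded. Put

$$
z=w+k_nvw^2,\qquad\bar z=\langle\xi,t\rangle_n/\|t\|_n^2,\qquad\zeta=\langle\xi,q\rangle_n .
$$

By (4), uniformly over $|w|\le n^{-2/5}$ and up to a term independent of $\theta$,

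$$
\mathcal R_n(\theta)=\|t\|_n^2(z-\bar z)^2-2vw^2\zeta+o_P(n^{-3/2}). \tag{11}
$$

The variables $\sqrt n\,\bar z$ and $\sqrt n\,\zeta$ are centred Gaussians whose variances are bounded above and away from zero. They and their reciprocals are therefore $O_P(1)$.

Choosing $v=\operatorname{sign}\zeta$ and $w$ with $z=\bar z$ makes (11) equal to $-2\bar z^2|\zeta|(1+o_P(1))$. A near-minimizer must do as well, up to $O(n^{-2})$. This first forces $(z-\bar z)^2=O_P(n^{-13/10})$, so that $w/\bar z\to1$ in probability. It then forces $v\operatorname{sign}\zeta\ge1-o_P(1)$. Both estimates are uniform over near-minimizers, which proves the claim.

The first-stage penalty is at most $n^{-2}$, so $\hat\theta$ is a near-minimizer and $|\hat v|\ge\frac12$. The adaptive penalty is then at most $2^\gamma n^{-2}$, so $\tilde\theta$ is a near-minimizer too. Hence $\tilde v\tilde w\ne0$, and $G(\tilde\theta)$ contains the false edge $(1,1)$. ∎

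### C.2 Proof of Proposition 7

The first three coordinates are $x_1=1$, $x_2=1+t$ and $x_3=1/(1+t)$. The only non-zero coordinate of $x_\theta-x_{\theta_0}$ is therefore

$$
\eta_1t+\eta_2\,\frac{(1+t)^3-1}{3},\qquad\eta(\theta)=\big(a^2+2v-\tfrac14,\;v^2\big).
$$

Up to a term independent of $\theta$, we have $\mathcal R_n(\theta)=Q_n(\eta-\bar\eta)$. Here $Q_n$ is a quadratic form comparable to $\|\cdot\|^2$ uniformly in large $n$. The vector $\sqrt n\,\bar\eta$ is a centred Gaussian whose covariance has eigenvalues bounded above and away from zero. Also

$$
|a-\tfrac12|\le2|a^2-\tfrac14|\le2|\eta_1|+4|v|. \tag{12}
$$

Thus $\Theta^\star=\{\theta_0\}$, on which all null groups vanish, and $D=O(\|\eta\|^{1/2})$. This gives (5) for $\nu\ge4$.

Put $\mu=\lambda_{\rm GL}\ge n^{-1/8}$. The first fit minimizes

$$
\Phi(\theta)=Q_n(\eta-\bar\eta)+\mu\big(a-\tfrac12+|v|\big).
$$

Consider the point with $\eta_1=0$ and $v=\kappa\mu^{1/3}$, for a small constant $\kappa>0$. There $a-\frac12\le a^2-\frac14=-2v$, so with probability tending to one

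$$
\min\Phi\le O(v^4)-\mu v+O_P(1/n)\le-\tfrac\kappa2\mu^{4/3}.
$$

On the other hand, (12) gives, for some constant $C$ and uniformly on $\Theta$,

$$
\Phi\ge\eta_1^2/C-2\mu|\eta_1|-3\mu|v|-O_P(1/n)\ge-3\mu|v|-O_P(\mu^2).
$$

Hence $|\hat v|\ge\kappa\mu^{1/3}/7$ with probability tending to one. Lemma 3 gives $\hat a\to\frac12$ in probability. So, with probability tending to one, the adaptive penalty is

$$
O\big(\lambda_{\rm AGL}\,\mu^{-\gamma/3}\big)=O\big(n^{-N(p-1/3)}\big)=o(1/n)
$$

uniformly on $\Theta$.

Finally, the event $\{\bar\eta_2\ge n^{-1/2},\ \|\bar\eta\|\le n^{-1/4}\}$ has probability bounded away from zero. On it, for large $n$, some $\theta\in\Theta$ has $\eta(\theta)=\bar\eta$, whereas every $\theta$ with $v=0$ has $Q_n(\eta-\bar\eta)=\Omega(1/n)$. A penalty of size $o(1/n)$ cannot make up this difference. Thus $\tilde v\ne0$, and $G(\tilde\theta)$ contains the false edge $(2,4)$. ∎
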